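\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\allowdisplaybreaks

\title{Gaussian fluctuations of the infinite-component spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F_T(H)$ be the free energy per site, at temperature $T$, of the spin glass with $N\times N$ coupling matrix $H$ and infinitely many spin components. At $T=0$ it is the value of the max-cut semidefinite program. For the GOE and $0\le T<1$, we prove that $F_T$ has Gaussian fluctuations of order $N^{-4/5}$, with an explicit variance. This gives the limit law of the semidefinite program for the GOE, and confirms the exponent predicted by Aspelmeier and Braun. For $0<T<1$, we also prove the central limit theorem for Wigner matrices with finite moments, and for centred Erd\H{o}s-R\'enyi graphs with $N^{-2/5-\tau}\le p\le1/2$, where $\tau>0$ is a small constant. For the graphs a second, independent Gaussian appears, and it dominates when $p\ll N^{-2/5}$.
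\end{abstract}

\section{Introduction}
Throughout, $\tau>0$ is a sufficiently small absolute constant and $T_0<1$ is fixed. We work with the following matrices.

\begin{definition}[Coupling matrix]\label{def}
Let $N^{3/10-\tau}\le q\le N^{1/2}$. The real symmetric $N\times N$ matrix $H$ has independent centred entries $(H_{ij}:i\le j)$ such that
\begin{enumerate}
\item[(i)] the off-diagonal entries have a common law, $\E H_{12}^2=1/N$, and $\E H_{ii}^2\le C/N$;
\item[(ii)] $\E|H_{12}|^r\le C_r/(Nq^{r-2})$ for every $r\ge3$.
\end{enumerate}
\end{definition}

Wigner matrices, among them the GOE, correspond to $q=N^{1/2}$. If $\mathcal A$ is the adjacency matrix of the Erd\H{o}s-R\'enyi graph $\mathcal G(N,p)$ and $N^{-2/5-\tau}\le p\le1/2$, then $H=\pm(\mathcal A-\E\mathcal A)/\sqrt{Np(1-p)}$ satisfies the definition with $q=\sqrt{Np}$.

Let $\mathbf X$ be the set of positive semidefinite matrices $X$ with $X_{ii}=1/N$ for all $i$. We study
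\begin{equation}\label{F}
F_T(H):=\max_{X\in\mathbf X}\Big[\Tr HX+\frac TN\log\det(NX)\Big].
\end{equation}
For $T=0$ the second term is absent, and \eqref{F} is the semidefinite relaxation of Goemans and Williamson \cite{GW}. For $T>0$ the maximizers form the central path of this program. Moreover, Laplace's method applied to the Gram matrix of independent uniform unit vectors $s_1,\dots,s_N\in\mathbb R^m$ gives
\[
F_T(H)=\lim_{m\to\infty}\frac{2T}{mN}\log\E_s\exp\Big(\frac m{2T}\sum_{i,j}H_{ij}\,s_i\cdot s_j\Big).
\]
Thus $F_T$ is the free energy of the infinite-component spin glass, whose low temperature phase is $T<1$.

To leading order the model agrees with the spherical model, in which only $\Tr X=1$ is imposed. In particular, Montanari and Sen \cite{MS} proved that $F_0\to2$ for the GOE. In the spherical model the low temperature fluctuations are Tracy-Widom of order $N^{-2/3}$, by the work of Baik and Lee \cite{BL}. The $N$ constraints in \eqref{F} were predicted to change this picture. Hastings \cite{Ha} and Aspelmeier and Moore \cite{AM} argued that the spins condense in about $N^{2/5}$ dimensions. Aspelmeier and Braun \cite{AB} argued that $NF_T$ fluctuates on a scale $N^\mu$ with $1/5\le\mu\le3/10$, and predicted $\mu=1/5$. Ranks of the optimal solutions have recently been studied in \cite{BN,OR}. To our knowledge, neither the exponent $\mu$ nor the limit law has been established for any $T<1$.

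In this paper we determine both. The starting point is the work of Chu \cite{Chu} on the diagonal entries $f(H)_{ii}$ of a mesoscopic function of a sparse matrix. Heuristically, a trial matrix $X=f(H)$ violates the constraints in \eqref{F} by the fluctuation of $Nf(H)_{ii}$, whose variance is $2\Tr f(H)^2$ for dense matrices. At $T=0$, repairing the diagonal costs a quarter of this variance. Optimizing over $f$ selects a piecewise linear function on a mesoscopic scale at the spectral edge. For general $T$ it is
\begin{equation}\label{eta}
f(x):=(x-2+\eta)_+\,,\qquad \eta:=\Big(\frac{15\pi(1-T)}{4\vartheta N}\Big)^{2/5},\qquad \vartheta:=1-\frac T2\,.
\end{equation}

\begin{theorem}[Central limit theorem for $F_T$]\label{thm}
Suppose that either
\begin{enumerate}
\item[(a)] $H$ is a GOE matrix and $0\le T\le T_0$, or
\item[(b)] $H$ satisfies Definition \ref{def} and $N^{-\tau}\le T\le T_0$.
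\end{enumerate}
Then, as $N\to\infty$,
\[
\frac{F_T(H)-\E F_T(H)}{\sqrt{\mathcal V}}\xrightarrow{d}\mathcal N(0,1)\,,\qquad
\mathcal V:=\vartheta^2\Big(\frac{4}{9\pi^2}\,\eta^4+2\,\E H_{12}^4\Big).
\]
Furthermore $\E F_T(H)=F_*+O(N^{-1/1000}\eta)$, where
\[
F_*:=2-\frac32T+T\log T-\frac57(1-T)\eta\,.
\]
\end{theorem}

\begin{remark}
(i) For the GOE, $N^{4/5}(F_0-\E F_0)$ converges to a centred Gaussian with standard deviation $\frac2{3\pi}(15\pi/4)^{4/5}$. The semidefinite program therefore fluctuates much less than the largest eigenvalue.

(ii) For $\mathcal G(N,p)$ the two terms of $\mathcal V$ have orders $N^{-8/5}$ and $1/(N^2p)$. The second comes from the number of edges, as for the extreme eigenvalues in \cite{HLY}. The phase transition occurs at $p\asymp\eta$, the same relation between sparsity and spectral scale as in \cite{Chu}.

(iii) We do not prove the theorem at $T=0$ for non-Gaussian entries. Our comparison argument uses the smoothness of $F_T$, which degenerates as $T\to0$.
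\end{remark}

The proof has three parts. For the GOE, we build a dual certificate out of the entries $f(H)_{ii}$ and show that every maximizer is close to $\vartheta f(H)$. (The theorem of \cite{Chu} concerns the bulk and is not used.) This determines $F_T$ only up to an error far larger than its fluctuations. However, it also determines the gradient of $F_T$, and we show that this suffices to reduce $F_T$ to the linear statistic $\frac\vartheta2\Tr f(H)^2$. Finally, we compare a general $H$ with the sum of a GOE matrix and a very sparse matrix carrying the fourth moment. Lindeberg's method was applied to semidefinite programs in \cite{MS}. Here the required precision comes from the self-concordance of $\log\det$ \cite{NN} and from a sign symmetry.

\section{Preliminaries}
We write $\langle A,A'\rangle:=\Tr A^*A'$ and $\ul A:=N^{-1}\Tr A$. The operator norm is $\|A\|$, the Hilbert-Schmidt norm is $\|A\|_2$, and $|A|:=N^{-1/2}\|A\|_2$. Inequalities between symmetric matrices are in the sense of quadratic forms. Let $\mathbf D$ be the set of traceless diagonal matrices of norm at most $1$. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$. Set
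\[
\delta:=N^{-1/1000},\qquad \sigma:=\eta^{1/2}\asymp N^{-1/5}.
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-r})$ for every $r$. We write $x\lesssim y$ or $x=O_*(y)$ if $|x|\le N^{C\tau}y$ for large $N$, with an absolute constant $C$. We choose $\tau$ last, so that all these factors $N^{C\tau}$ are at most $\delta^{-1/10}$. All estimates are uniform in $T\le T_0$.

Let $\varrho$ be the semicircle density, and define $\gamma_i$ by $\int_{\gamma_i}^2\varrho=i/N$. We call $\lambda_1\ge\dots\ge\lambda_N$ \emph{rigid} if
\begin{equation}\label{rigid}
|\lambda_i-\gamma_i|\le N^{\tau-2/3}\min(i,N+1-i)^{-1/3}\quad\text{for all }i.
\end{equation}
A GOE matrix can be written as $W=U\diag(\lambda)U^*$, with $U$ Haar distributed on $SO(N)$ and independent of $\lambda$. We use three known results.

\begin{theorem}[Eigenvalues of the GOE]\label{known}
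\begin{enumerate}
\item[(i)] \cite{EYY} The eigenvalues of $W$ are rigid w.o.p.
\item[(ii)] \cite[Theorem 1.1, Remark 1.3]{BMP} For $|x|\le2$ and $0<y\le c$, the variance of $\Tr(W-x-\mathrm iy)^{-1}$ is at most $Cy^{-2}$.
\item[(iii)] \cite[Theorems 2.8, 2.11]{LSX} For $g\in C_c^2(\mathbb R)$ and $\eta\asymp N^{-2/5}$, the statistic $\Tr g((W-2)/\eta)$ minus its mean converges to a centred Gaussian with variance $\frac1{4\pi^2}\int|\xi||\hat h(\xi)|^2\mathrm d\xi$, where $\hat h(\xi):=\int g(-x^2)e^{-\mathrm i\xi x}\mathrm dx$.
\end{enumerate}
\end{theorem}

Part (i) of the next lemma is concentration of measure on $SO(n)$; see \cite{Me}. In part (ii), \eqref{HW} follows from the Hanson-Wright inequality and a net argument. Applying it to $A^*A$ gives \eqref{HW1}, and taking $m=2$ gives \eqref{HW2}.

\begin{lemma}[Haar matrices]\label{haar}
Let $O$ be Haar distributed on $SO(n)$, where $N/2\le n\le N$.
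\begin{enumerate}
\item[(i)] If $\phi$ is $\ell$-Lipschitz for $\|\cdot\|_2$, then $\Var\phi\le CN^{-1}\E\|\nabla\phi\|_2^2$, and $\phi$ deviates from its median by more than $\ell x$ with probability at most $Ce^{-cNx^2}$. In particular, any $10^N$ such functions are w.o.p.\ all within $C\ell$ of their medians.
\item[(ii)] Let $O_m$ consist of $m\le N^{1-c}$ columns of $O$, and put $u:=m+\log^2N$. For deterministic $A,x,y$, with $A$ symmetric in \eqref{HW} and \eqref{HW2}, w.o.p.
\begin{align}
\|O_m^*AO_m-n^{-1}\Tr A\|&\le C(\sqrt u\,\|A\|_2+u\|A\|)/N,\label{HW}\\
\|AO_m\|&\le C(\|A\|_2+\sqrt u\,\|A\|)/\sqrt N,\label{HW1}\\
\langle x,(OAO^*-n^{-1}\Tr A)y\rangle&\lesssim\|A\|_2\|x\|\|y\|/N.\label{HW2}
\end{align}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{had}
Let $A=UA_0U^*$, where $A_0\ge0$ is deterministic with $\ul{A_0}\le C$ and $\|A_0\|\le\sqrt N$. Then w.o.p.
\begin{equation}\label{had1}
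\ul{aAa'A}=(\ul A)^2\,\ul{aa'}+O(\|A\|/\sqrt N)\quad\text{for all }a,a'\in\mathbf D.
\end{equation}
For a deterministic traceless symmetric $b$ with $\|b\|\le4$, w.o.p.
\begin{equation}\label{had2}
|A^{1/2}bA^{1/2}|=|b|\big(\ul A+O(\|A\|/\sqrt N)\big)+O_*(\|A\|/N).
\end{equation}
\end{lemma}
\begin{proof}
By rotation invariance, $A-\ul A$ is centred and has isotropic covariance on the space of traceless symmetric matrices. Hence $\E\Tr bAbA=\|b\|_2^2((\ul A)^2+O(\|A\|_2^2/N^2))$. The function $\|A^{1/2}bA^{1/2}\|_2$ is $8\|A\|$-Lipschitz in $U$, so Lemma \ref{haar}(i) gives \eqref{had2}. It also shows that w.o.p.\ this function equals $\ul A\|b\|_2+O(\|A\|)$ for all $b=a\pm a'$, where $a,a'$ are traceless parts of sign matrices. Polarization gives \eqref{had1} for such $a,a'$, and their convex hull contains $\mathbf D$.
\end{proof}

We finally record the duality gap. Let $\omega(y):=y-1-\log y\ge0$. If $D'$ is diagonal and $S=D'-H>0$, then for $X\in\mathbf X$,
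\begin{equation}\label{dual}
\langle H,X\rangle+T\,\ul{\log NX}=\ul{D'}-T\,\ul{\log S}+T\log T-T-\mathcal J(X),
\end{equation}
where $\mathcal J(X):=T\,\ul{\omega(NS^{1/2}XS^{1/2}/T)}$ for $T>0$, and $\mathcal J(X):=\langle S,X\rangle$ for $T=0$.

\section{Proof of Theorem \ref{thm}}
We call a deterministic symmetric matrix $B$ \emph{admissible} if it has zero diagonal, at most $N^{9/10}$ nonzero rows, and
\[
\|B\|\le N^{-1/11},\qquad |B|^2\le N^{-2/5+30\tau}.
\]
Case (a) only needs $B=0$.

\begin{proposition}\label{structure}
Let $B$ be admissible and let $\lambda$ be deterministic and rigid. Put $W=U\diag(\lambda)U^*$ and $L:=2+\eta-W$. Then w.o.p.
\begin{equation}\label{value}
F_T(W+B)=F_*+\vartheta|B|^2+O(\delta\eta).
\end{equation}
Moreover, w.o.p.\ every maximizer $X$ satisfies $\langle W,X\rangle=2-T+O(\delta)$, and $X=X^{\rm t}+X^{\rm c}$ with $X^{\rm t},X^{\rm c}\ge0$ and
\begin{equation}\label{parts}
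\|L^{1/2}X^{\rm t}L^{1/2}\|\lesssim\frac1{N\delta}\,,\qquad\langle L,X^{\rm c}\rangle\lesssim\eta\,,\qquad\|X^{\rm c}-\vartheta f(W)\|_2\lesssim\delta^{1/2}\sigma.
\end{equation}
\end{proposition}

In the next three statements $W$ is a GOE matrix, and $\mathcal L:=\frac12(\Tr f(W)^2-\E\Tr f(W)^2)$.

\begin{proposition}\label{linear}
Uniformly in admissible $B$, we have $\Var(F_T(W+B)-\vartheta\mathcal L)=o(\eta^4)$.
\end{proposition}

\begin{lemma}\label{clt}
We have $\eta^{-2}\mathcal L\xrightarrow{d}\mathcal N(0,4/(9\pi^2))$.
\end{lemma}

Given $H$ as in Definition \ref{def}, set
\begin{equation}\label{param}
\theta:=N^{-1/10-10\tau},\qquad\rho:=\theta^{-4}\,\E H_{12}^4\,,\qquad t:=N\rho\theta^2.
\end{equation}
Then $N\rho\le CN^{-1/5+42\tau}$ and $t\le CN^{-2/5+22\tau}$. Let $\mathsf B$ be symmetric with zero diagonal and independent of $W$. Its entries above the diagonal are independent, take each of the values $\pm\theta$ with probability $\rho/2$, and vanish otherwise. Define $H':=\sqrt{1-t}\,W+\mathsf B$.

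\begin{proposition}\label{compare}
Let $T\ge N^{-\tau}$. Then $\E F_T(H)-\E F_T(H')=o(N^{-4/5})$, and
\[
\E e^{\mathrm iuF_T(H)}-\E e^{\mathrm iuF_T(H')}\to0\quad\text{uniformly in }|u|\le CN^{4/5}.
\]
\end{proposition}

We prove these four statements in turn, and combine them in Section \ref{end}.

\subsection{Proof of Proposition \ref{structure}}
All estimates in this subsection hold w.o.p. For a vector or a matrix $v$, write $\cE(v):=\langle v,Lv\rangle$. Note that $\eta/2\le L\le5$.

Put $\kappa_j:=2^j\eta$ and choose $J$ with $\kappa_J\asymp\delta^8$. For $0\le j\le J$, the number $K_j$ of eigenvalues above $2-\kappa_j$ satisfies $K_j\asymp N\kappa_j^{3/2}$. In particular $k:=K_0\asymp N^{2/5}$. Let $u_i$ be the columns of $U$. Let $V_j$ consist of those with $i\le K_j$, and $U_j$ of those with $K_{j-1}<i\le K_j$, where $U_0=V_0$. On $\ran U_j$ we have $L\asymp\kappa_j$. Set
\[
V:=V_J,\qquad P:=VV^*,\qquad Q:=1-P,\qquad G:=QL^{-1}.
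\]
Rigidity and $\varrho(2-x)=\pi^{-1}\sqrt x\,(1+O(x))$ give
\begin{gather}
\vartheta\Tr f(W)=1-T+O_*(\eta),\qquad\vartheta\Tr f(W)^2=\tfrac47(1-T)\eta+O_*(\eta^2),\label{trf}\\
\bar g:=\Tr G/\Tr Q=1+O(\delta^4),\qquad|G|\le C\delta^{-2},\qquad\|G\|\le C\delta^{-8}.\label{trG}
\end{gather}
We realize $V_0=\Gamma(\Gamma^*\Gamma)^{-1/2}$, where $\Gamma$ is a standard Gaussian $N\times k$ matrix with rows $g_i$. Given $\Gamma$, the other columns of $U$ are uniformly distributed in the orthogonal complement. Consider a subspace of $\ran Q$ that is determined by $(\Gamma,V)$ and has dimension at most $2K_J$. By \eqref{HW}, applied conditionally, and by \eqref{trG},
\begin{equation}\label{iso}
|\langle x,(G-Q)y\rangle|\le C\delta^4\|x\|\|y\|\quad\text{for all $x,y$ in this subspace.}
\end{equation}
Let $1_I$ be the coordinate projection onto the nonzero rows of $B$. By \eqref{HW1}, $\|1_IV\|\le C\delta^6$.

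\paragraph{Step 1: the diagonal of $f(W)$.}
Let $\mathsf f:=\diag(f(\lambda_1),\dots,f(\lambda_k))$, and define
\[
d_i:=\tfrac12(\langle g_i,\mathsf fg_i\rangle-\Tr\mathsf f),\qquad D:=\diag\Big(d_i-\frac1N\sum_jd_j\Big),\qquad Z:=B-D.
\]
The $d_i$ are independent and centred, $d_i\lesssim\sigma$, and
\[
\E d_i^2=\tfrac12\Tr\mathsf f^2,\qquad\E d_ig_ig_i^*=\mathsf f,\qquad\E d_i^2g_ig_i^*=\E d_i^2+2\mathsf f^2.
\]
Also $\|g_i\|^2\le2k$ and $\|\Gamma^*\Gamma/N-1\|\le CN^{-3/10}$. Therefore
\begin{equation}\label{D}
\begin{gathered}
\|D\|\lesssim\sigma,\qquad|D|^2=\tfrac12\Tr\mathsf f^2+O_*(\eta N^{-1/2}),\\
Nf(W)_{ii}=\Tr\mathsf f+2D_{ii}+O_*(N^{-3/10}).
\end{gathered}
\end{equation}
In particular $|Z|^2=|B|^2+|D|^2\lesssim\eta$ and $\|Z\|\le2N^{-1/11}$.

The matrix Bernstein inequality \cite{Tr}, applied after truncation to $\sum_id_ig_ig_i^*$ and $\sum_id_i^2g_ig_i^*$, bounds the norms of $V_0^*DV_0-\mathsf f$ and $V_0^*D^2V_0-|D|^2$ by $O_*(N^{-1/2})$. By \eqref{HW} the same bound holds for $V_0^*BV_0$ and $V_0^*B^2V_0-|B|^2$. Finally, $\|V_0^*DBV_0\|\le\|D\|\|1_IV_0\|\|BV_0\|\lesssim\delta^6\eta$. Thus
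\begin{equation}\label{block0}
\|V_0^*ZV_0+\mathsf f\|+\|V_0^*Z^2V_0-|Z|^2\|\lesssim\delta^6\eta,\qquad\|ZV_0\|\lesssim\sigma.
\end{equation}

\begin{lemma}\label{low}
For all $v\in\ran P$,
\begin{gather}
|\langle v,(Z+f(W))v\rangle|+\big|\|Zv\|^2-|Z|^2\|v\|^2\big|\lesssim\delta^2\cE(v),\label{low1}\\
\|Zv\|\lesssim\sigma\|v\|+N^{-1/11}\cE(v)^{1/2}\lesssim\cE(v)^{1/2},\qquad\|PZv\|\lesssim\delta^6\cE(v)^{1/2}.\label{low2}
\end{gather}
\end{lemma}
\begin{proof}
Let $A$ be $Z$ or $Z^2-|Z|^2$. It is traceless and determined by $\Gamma$, and it satisfies $|A|+\|AV_0\|\lesssim\sigma$ and $\|A\|\lesssim N^{-1/11}$. Put $b_j:=\sigma+N^{-1/11}\kappa_j^{3/4}$.

The normalized trace of $A$ on $(\ran V_0)^\perp$ is $O_*(\sigma k/N)$. Conditionally on $\Gamma$, \eqref{HW1} and \eqref{HW} therefore give $\|AU_j\|\lesssim b_j$ for $j\ge0$, and $\|U_l^*AU_l\|\lesssim\kappa_l^{3/4}b_l$ for $l\ge1$. For $j<l$ we condition on $(\Gamma,V_j)$ and apply \eqref{HW1} to $U_j^*A$, whose rank is at most $K_j$. Altogether,
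\[
\|U_l^*AU_j\|\lesssim\kappa_l^{3/4}b_j\qquad(0\le j\le l,\ l\ge1).
\]
Write $v=\sum_jv_j$ with $v_j\in\ran U_j$. By Cauchy-Schwarz,
\begin{equation}\label{dyadic}
\sum_l\kappa_l^{3/4}\|v_l\|\le C\delta^2\cE(v)^{1/2},\qquad\sum_jb_j\|v_j\|\lesssim\sigma\|v\|+N^{-1/11}\cE(v)^{1/2}.
\end{equation}
Summing over the blocks, and using \eqref{block0} for $j=l=0$, proves \eqref{low1} and the bound on $\|Zv\|$. The last bound follows because $\|U_l^*ZU_j\|\lesssim\delta^6b_j$ for all $j,l$.
\end{proof}

\paragraph{Step 2: the dual certificate.}
Define
\[
s:=2-\eta+|Z|^2+\delta\eta,\qquad S:=s+D-(W+B),\qquad S_0:=(2-\eta-W)_++\delta\eta.
\]
Note that $L\le S_0+2\eta\le3\delta^{-1}S_0$ and $QL\asymp QS_0$. We claim that
\begin{equation}\label{S}
S\asymp(1-GZP)^*S_0(1-GZP).
\end{equation}
Let $x=v+w$ with $v\in\ran P$ and $w\in\ran Q$, and put $w':=w-GZv$. Since $\|S-L\|\|G\|\le N^{-1/20}$, completing the square gives
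\[
\langle x,Sx\rangle=\langle v,(s-W-Z)v\rangle-\langle Zv,GZv\rangle+\cE(w')+O(N^{-1/20}\cE(w)).
\]
By \eqref{iso} and Lemma \ref{low},
\[
\cE(GZv)=\langle Zv,GZv\rangle=|Z|^2\|v\|^2+O_*(\delta^2\cE(v))\lesssim\cE(v).
\]
In particular
\begin{equation}\label{energy}
\cE(x)\lesssim\cE(v)+\cE(w').
\end{equation}
Now \eqref{low1} and the identity $s-|Z|^2-W+f(W)=S_0$ yield
\[
\langle x,Sx\rangle=\langle v,S_0v\rangle+\cE(w')+O_*\big(\delta^2\cE(v)+\delta^2\cE(w')\big).
\]
This proves \eqref{S}. Hence $S>0$, and by \eqref{energy},
\begin{equation}\label{LS}
\|L^{1/2}S^{-1}L^{1/2}\|\lesssim\delta^{-1}.
\end{equation}

The inverse of $1-GZP$ is $1+GZP$. So \eqref{S} gives $S^{-1}\le C(S_0^{-1}+\Xi)$, where $\Xi:=GZPS_0^{-1}ZG$. Rigidity gives $\Tr S_0^{-1}\le CN$ and $\|S_0^{-1}\|_2\le C\delta^{-1}N^{3/5}$. By \eqref{low2} we have $\|\Xi\|\lesssim\delta^{-17}$. By \eqref{HW1} and \eqref{D} we have $\|Zu_i\|\lesssim\sigma$ for all $i$, so that $\Tr\Xi\lesssim\delta^{-16}N\eta$. Thus $\|\Xi\|_2\le N^{1/3}$. The trace $\Tr aAaA'$ is monotone in $A,A'\ge0$, so Lemma \ref{had} for $S_0^{-1}$ implies
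\begin{equation}\label{Shad}
|S^{-1/2}aS^{-1/2}|\le C\quad\text{for all }a\in\mathbf D,\qquad|S^{-1}|\le N^{1/9}.
\end{equation}

\paragraph{Step 3: an approximate inverse of $S$.}
Let $z:=2+N^{-3/10}$, $R:=(z-W)^{-1}$ and $\widetilde R:=R+RZR$.

\begin{lemma}\label{thermal}
We have $\widetilde R\ge1/6$ and $\widetilde R_{ii}=1+O_*(\delta^2)$ for all $i$. With $Y_0:=S^{1/2}\widetilde RS^{1/2}$,
\begin{gather}
|\diag\widetilde R-\ul{\widetilde R}+D|\le\delta\sigma,\qquad|Y_0-1|\le\delta\sigma,\label{th1}\\
\ul{\log S}=s-\tfrac32-\tfrac12|Z|^2+O(\delta\eta).\label{th2}
\end{gather}
\end{lemma}
\begin{proof}
By rigidity, $\ul R=1+O(N^{-3/20})$ and $\ul{R^2}\le CN^{3/20}$. By \eqref{HW2},
\begin{equation}\label{Rii}
R_{ii}-\ul R\lesssim N^{-2/5},\qquad(R^2)_{ii}\lesssim N^{3/20},\qquad(BR)_{ii}\lesssim N^{-2/5}\|Be_i\|.
\end{equation}
The direction of $Re_i-R_{ii}e_i$ is uniform in $e_i^\perp$, and $B$ has zero diagonal. So \eqref{HW2} and \eqref{Rii} also give $(RBR)_{ii}\lesssim N^{-2/5}$.

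Consider the traceless diagonal matrix $y:=\diag(RDR)-\ul{RDR}-(\ul R)^2D$. By \eqref{had1}, $N^{-1}\sum_i|y_{ii}|\lesssim\sigma N^{-1/5}$. By \eqref{Rii}, $\|y\|\lesssim\sigma N^{3/20}$. Hence $|y|^2\lesssim\eta N^{-1/20}$, and the first bound in \eqref{th1} follows.

Put $E:=R^{1/2}ZR^{1/2}$ and $E':=(z-s)R$. For $x=v+w$ as in Step 2, we have $\langle x,R^{-1}x\rangle\ge c(\cE(x)+N^{-3/10}\|x\|^2)$ and $\|w\|^2\le C\delta^{-8}\cE(x)$. Insert Lemma \ref{low} into
\[
|\langle x,Zx\rangle|\le|\langle v,Zv\rangle|+2\|Zv\|\|w\|+\|Z\|\|w\|^2.
\]
This gives $\|E\|\lesssim\delta^2$. As $\widetilde R=R^{1/2}(1+E)R^{1/2}$, the first two claims of the lemma follow. Lemma \ref{had}, \eqref{Rii} and the bound on $(RBR)_{ii}$ give
\[
|E|^2=|Z|^2+O_*(N^{-3/20}\eta),\qquad\ul E\lesssim N^{-3/5},\qquad|E'|^2\le CN^{-1/20}\eta.
\]
We have $S=R^{-1/2}(1-E-E')R^{-1/2}$. Thus the symmetric matrix $Y_0-1$ is similar to $-E^2-E'(1+E)$, and $|Y_0-1|\le\|E\||E|+2|E'|\le\delta\sigma$.

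Next, $\det(1-E-E')=\det(1-E)\det(1-E'')$, where $E'':=(1-E)^{-1/2}E'(1-E)^{-1/2}$. By \eqref{LS}, $1-E''\ge1/N$. Expanding both logarithms, we find
\[
\ul{\log(1-E-E')}=-\ul E-\tfrac12|E|^2-\ul{E'}+O_*\big(\|E\||E|^2+|E||E'|+|E'|^2\big).
\]
Finally, rigidity and $\int\log(2-x)\varrho(x)\mathrm dx=\frac12$ give $\ul{\log(z-W)}=z-\frac32+O(N^{-9/20})$ and $\ul{E'}=z-s+O(N^{-9/20})$. This proves \eqref{th2}.
\end{proof}

\paragraph{Step 4: a feasible point with a small gap.}
Let $\Phi_0:=(1+GZ)f(W)^{1/2}$. By \eqref{S}, $\langle\Phi_0,S\Phi_0\rangle\le C\delta\eta$. Put $G^\circ:=G-\bar gQ$ and
\[
\Phi_1:=(1+Z+G^\circ Z)f(W)^{1/2}.
\]
By \eqref{trG} and \eqref{low2}, $\|\Phi_1-\Phi_0\|_2\lesssim\delta^4\sigma$. The $i$-th row of $\sqrt N\Phi_1$ is $(1-D_{ii})\phi_i+\psi_i+\psi_i'$, where $\phi_i,\psi_i,\psi_i'$ are the images of $e_i$, $Be_i$, $ZG^\circ e_i$ under $\sqrt Nf(W)^{1/2}$. By \eqref{HW2} for $f(W)$,
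\[
\|\psi_i\|\lesssim\|Be_i\|,\qquad\langle\phi_i,\psi_i\rangle\lesssim\sigma\|Be_i\|.
\]
Conditionally on $(\Gamma,V)$, \eqref{HW2} gives $\langle Zv,G^\circ e_i\rangle\lesssim\delta^{-2}\sigma N^{-1/2}\|v\|$ for each fixed $v\in\ran V_0$. Taking $v=u_1,\dots,u_k$ and $v=f(W)e_i$, we get $\|\psi_i'\|^2+|\langle\phi_i,\psi_i'\rangle|\lesssim\delta^{-4}\eta$. With \eqref{D}, this yields
\[
N(\Phi_1\Phi_1^*)_{ii}=\Tr\mathsf f+2(1-\Tr\mathsf f)D_{ii}+O_*(N^{-3/10}+\|Be_i\|^2).
\]
The root mean square over $i$ of the error term is $O_*(N^{-3/10}+\|B\||B|)$, which is at most $\delta\sigma$.

Let $\vartheta':=(1-T\ul{\widetilde R})/\Tr\mathsf f$. By \eqref{trf}, $\vartheta'=\vartheta+O_*(\delta^2)$ and $2\vartheta'(1-\Tr\mathsf f)=T+O_*(\delta^2)$. So by \eqref{th1}, the numbers $\vartheta'N(\Phi_1\Phi_1^*)_{ii}$ and $1-T\widetilde R_{ii}$ differ by $O(\delta\sigma)$ in root mean square. The latter are bounded below because $T\le T_0$. Rescaling the rows of $\Phi_1$ thus produces a matrix $\Phi$ with
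\[
N(\Phi\Phi^*)_{ii}=1-T\widetilde R_{ii}\,,\qquad\|\Phi-\sqrt{\vartheta'}\,\Phi_0\|_2\le C\delta\sigma.
\]
Then $X_0:=T\widetilde R/N+\Phi\Phi^*$ lies in $\mathbf X$. We have $Y_0\ge1/N$, and $\omega(y)\le C(y-1)^2\log N$ for $y\ge1/N$. By monotonicity of the determinant,
\begin{equation}\label{gap}
\mathcal J(X_0)\le T\,\ul{\omega(Y_0)}+\langle\Phi,S\Phi\rangle\le C\delta\eta.
\end{equation}
Combining \eqref{dual}, \eqref{th2} and \eqref{gap}, we obtain
\[
F_T(W+B)=2-\tfrac32T+T\log T-(1-T)\eta+\vartheta|Z|^2+O(\delta\eta).
\]
By \eqref{trf} and \eqref{D}, $\vartheta|D|^2=\frac27(1-T)\eta+O(\delta\eta)$. This proves \eqref{value}.

\paragraph{Step 5: uniform estimates.}
The maximizer depends on all of $U$, so we need bounds that are uniform in the matrix being tested. The bound \eqref{u4} is a multiscale form of the $\ell^1$ restricted isometry property for rank-one measurements. The pairing of coordinates in its proof is taken from \cite{CZ,CCG}.

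\begin{lemma}\label{uniform}
Simultaneously for all diagonal $a$ with $\|a\|\le1$, and all $\Psi=P\Psi$ with $\|\Psi\|_2\le2$, the matrix $M:=\Psi\Psi^*$ satisfies
\begin{align}
|\langle a,M\rangle-\ul a\Tr M|&\le C(\delta^6+\|M\|_2),\label{u1}\\
\langle a\Psi,Ga\Psi\rangle&\le C(1+\delta^{-8}\|M\|_2),\label{u2}\\
|\langle a\Psi,(G-Q)Z\Psi\rangle|&\le C(\delta^4\|Z\Psi\|_2+\delta^{-8}\|Z\|\|M\|_2).\label{u3}
\end{align}
For any two such matrices $M,M'$,
\begin{equation}\label{u4}
\|M-M'\|_2\le C\sup_{a\in\mathbf D}\langle a,M-M'\rangle+C\delta^2\langle L,M+M'\rangle^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The left sides of \eqref{u1}--\eqref{u3} are convex in $a$, so we may assume that $a$ is a sign matrix. The function
\[
\sup\big\{|\langle a-\ul a,VYV^*\rangle|-C\delta^6\Tr Y:\ Y\ge0,\ \|Y\|_2\le1\big\}
\]
is $4$-Lipschitz in $U$, and its median is zero by \eqref{HW}. Lemma \ref{haar}(i) and homogeneity give \eqref{u1}. Next, condition on $(\Gamma,V)$ and let $A\in\{a,Z\}$. The function
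\[
\sup\big\{|\langle a\Psi,(G-Q)A\Psi\rangle|-C\delta^4\|\Psi\|_2\|A\Psi\|_2:\ \Psi=P\Psi,\ \|\Psi\Psi^*\|_2\le1\big\}
\]
is $2\|G\|\|A\|$-Lipschitz in the remaining columns of $U$. Its median is zero by \eqref{iso}, applied to the span of the columns of $QaV$ and $QAV$. This gives \eqref{u2} and \eqref{u3} in the same way.

For \eqref{u4}, define on symmetric $K_J\times K_J$ matrices the norm $\mathfrak n(A):=\max_j\kappa_j^{-3/4}\|A_{[j]}\|$, where $A_{[j]}$ is the upper left $K_j\times K_j$ block. Let $\mathfrak n^*$ be the dual norm. If $x_j$ are the dyadic blocks of a vector $x$, then $|\langle x,Ax\rangle|\le2\,\mathfrak n(A)\|x\|\sum_j\kappa_j^{3/4}\|x_j\|$. By \eqref{dyadic} and Cauchy-Schwarz,
\begin{equation}\label{nstar}
\mathfrak n^*(V^*MV)\le C\delta^2\langle L,M\rangle^{1/2}.
\end{equation}

By Gram-Schmidt, $\sqrt NV$ has the law of $\Gamma'\Theta$. Here $\Gamma'$ is standard Gaussian with rows $h_i$, and $\Theta$ is upper triangular with $\|\Theta^{\pm1}\|\le2$ w.o.p. For $Y':=\Theta Y\Theta^*$ we then have $\|Y'\|_2\ge\|Y\|_2/4$ and, by triangularity, $\mathfrak n^*(Y')\le4\mathfrak n^*(Y)$. Put $A_i:=h_{2i}h_{2i}^*-h_{2i-1}h_{2i-1}^*$ for $i\le N/2$. Choosing $a$ with opposite signs in the positions $2i-1$ and $2i$ shows that
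\[
\sup_{a\in\mathbf D}\langle a,VYV^*\rangle\ge\frac1N\sum_i|\langle A_i,Y'\rangle|.
\]
For deterministic $Y'$ we have $\E|\langle A_i,Y'\rangle|\ge c\|Y'\|_2$, by the equivalence of moments of Gaussian quadratic forms. The $A_i$ have symmetric laws, so symmetrization and contraction \cite{LT} give
\[
\E\sup_{\mathfrak n^*(Y')\le1}\Big|\frac1N\sum_i(1-\E)|\langle A_i,Y'\rangle|\Big|\le4\,\E\,\mathfrak n\Big(\frac1N\sum_iA_i\Big)\le C.
\]
In the last step we used that a Gaussian sample covariance matrix of dimension $K_j$ is within $C\sqrt{K_j/N}$ of its mean, with exponential tails. Hence, with probability at least $2/3$,
\[
\inf_{\|Y\|_2=1}\Big[\sup_{a\in\mathbf D}\langle a,VYV^*\rangle+C\mathfrak n^*(Y)\Big]\ge c.
\]
The left side is $2$-Lipschitz in $U$, so it is at least $c/2$ w.o.p. Together with \eqref{nstar}, this proves \eqref{u4}.
\end{proof}

\paragraph{Step 6: the maximizer.}
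Let $X$ be a maximizer. By \eqref{dual} and \eqref{gap}, $\mathcal J(X)\le C\delta\eta$. For $T>0$ set
\[
Y:=\frac NTS^{1/2}XS^{1/2},\qquad X^{\rm t}:=\frac TNS^{-1/2}\min(Y,2)S^{-1/2},
\]
and for $T=0$ set $X^{\rm t}:=0$. Then $X^{\rm c}:=X-X^{\rm t}\ge0$, and \eqref{LS} gives the first bound in \eqref{parts}. Since $\omega(y)\ge c(\min(y,2)-1)^2+c(y-2)_+$, we get from \eqref{th1} that
\[
\langle S,X^{\rm c}\rangle\le C\delta\eta,\qquad NX^{\rm t}=T\widetilde R+S^{-1/2}Y_1S^{-1/2}\quad\text{with }|Y_1|\le C\delta^{1/2}\sigma.
\]
In particular $\langle S,X\rangle=T+O(\sigma)$, so $\langle W,X\rangle=s-\langle S,X\rangle-\langle B,X\rangle=2-T+O(\delta)$. We have $\Tr X=1$, and $\langle a,X\rangle=0$ for $a\in\mathbf D$. Thus \eqref{Shad} and Lemma \ref{thermal} imply
\begin{equation}\label{constraint}
\Tr X^{\rm c}=1-T+O_*(\delta^2),\qquad\langle a,X^{\rm c}\rangle=T\,\ul{aD}+O(\delta^{1/2}\sigma)\quad(a\in\mathbf D).
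\end{equation}

Write $(X^{\rm c})^{1/2}=\Psi+GZ\Psi+\Psi'$ with $\Psi=P(X^{\rm c})^{1/2}$, and let $M:=\Psi\Psi^*$. By \eqref{S}, $\cE(\Psi)\le C\eta$ and $\cE(\Psi')\le C\delta\eta$. Now \eqref{energy} gives the second bound in \eqref{parts}. It follows that
\begin{equation}\label{tail}
\Tr QX^{\rm c}\lesssim\delta^{-8}\eta,\qquad\Tr M=1-T+O_*(\delta^2).
\end{equation}
For $a\in\mathbf D$, use $G=1-P+(G-Q)$ to expand
\begin{align*}
\langle a,X^{\rm c}\rangle={}&\langle a,M\rangle-2\langle aD,M\rangle+2\langle a\Psi,B\Psi\rangle-2\langle a\Psi,PZ\Psi\rangle\\
&+2\langle a\Psi,(G-Q)Z\Psi\rangle+2\langle a\Psi,\Psi'\rangle+O(\Tr QX^{\rm c}).
\end{align*}
Put $\epsilon:=\delta^{1/2}\sigma+\delta\|M\|_2$. By \eqref{u1} and \eqref{tail}, $\langle aD,M\rangle=(1-T)\ul{aD}+O_*(\epsilon)$. By \eqref{low2} and \eqref{D}, $\|Z\Psi\|_2+\|B\Psi\|_2\lesssim\sigma$. The third and fourth terms are therefore $O_*(\delta^6\sigma)$, by $\|1_IV\|\le C\delta^6$ and \eqref{low2} respectively. The fifth is $O_*(\epsilon)$ by \eqref{u3}. The sixth is bounded by $2\langle a\Psi,Ga\Psi\rangle^{1/2}\cE(\Psi')^{1/2}$, which is $O(\epsilon)$ by \eqref{u2}. Comparing with \eqref{constraint} and using \eqref{D}, we find
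\[
\langle a,M\rangle=(2-T)\,\ul{aD}+O_*(\epsilon)=\langle a,\vartheta f(W)\rangle+O_*(\epsilon).
\]
By \eqref{u4}, $\|M-\vartheta f(W)\|_2\lesssim\epsilon$. Since $\|f(W)\|_2\le C\sigma$, we may absorb the term $\delta\|M\|_2$, and obtain $\|M-\vartheta f(W)\|_2\lesssim\delta^{1/2}\sigma$. Finally,
\[
\|X^{\rm c}-M\|_2\le2(\|M\|\Tr QX^{\rm c})^{1/2}+\Tr QX^{\rm c}\le\delta\sigma.
\]
This proves the third bound in \eqref{parts}, and the proposition.\qed

\subsection{Proof of Proposition \ref{linear}}
Write $F(\lambda,U):=F_T(U\diag(\lambda)U^*+B)$. As $|F(\lambda,U)|\le\max_i|\lambda_i|+1$, the exceptional events below contribute negligibly to second moments.

We first move the eigenvalues to their classical locations. Let $\lambda$ be rigid, $\Delta_i:=\lambda_i-\gamma_i$ and $n:=\lceil N^{2/5}/\delta\rceil$. Let $\mu$ stand for either $\lambda$ or $\gamma$, and put $L_i:=2+\eta-\mu_i\ge c(i/N)^{2/3}$. By \eqref{rigid},
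\begin{equation}\label{Delta}
\Big(\sum_{i\le n}\Delta_i^2\Big)^{1/2}\lesssim\delta^{-1/6}N^{-3/5},\qquad\max_{i>n}\frac{|\Delta_i|}{L_i}\lesssim\frac1n\,,\qquad\sum_i\frac{|\Delta_i|}{L_i}\lesssim1.
\end{equation}
Let $X$ be a maximizer at $(\mu,U)$. Since $f(\mu_i)=0$ for $i>n$, \eqref{parts} and \eqref{Delta} give, w.o.p.,
\[
\sum_i\big(\langle u_i,Xu_i\rangle-\vartheta f(\mu_i)\big)\Delta_i\lesssim\delta^{1/2}\sigma\,\delta^{-1/6}N^{-3/5}+\frac\eta n+\frac1{N\delta}\lesssim\delta^{1/3}\eta^2.
\]
The function $F(\cdot,U)$ is convex, with subgradient $(\langle u_i,Xu_i\rangle)_i$. The function $\frac\vartheta2\sum_if(\mu_i)^2$ is convex, with gradient $(\vartheta f(\mu_i))_i$. The increment of each from $\gamma$ to $\lambda$ lies between its two linearizations at the endpoints. Moreover $\sum_i(f(\lambda_i)-f(\gamma_i))\Delta_i\le\sum_{i\le n}\Delta_i^2\le\delta\eta^2$. Therefore, w.o.p.,
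\begin{equation}\label{move}
F(\lambda,U)-\frac\vartheta2\sum_if(\lambda_i)^2=F(\gamma,U)-\frac\vartheta2\sum_if(\gamma_i)^2+O_*(\delta^{1/3}\eta^2).
\end{equation}

It remains to bound the variance of $F(\gamma,U)$. This function is Lipschitz in $U$. Where it is differentiable, its derivative along $e^{x\Omega}U$, with $\Omega$ antisymmetric, is $\langle[\Omega,W],X\rangle$. So its gradient has norm at most $\|[W,X]\|_2\le2\|LX\|_2$. For any $A\ge0$,
\[
\|LA\|_2^2\le5\Tr ALA\le5\min\big(\|A\|\langle L,A\rangle,\ \|L^{1/2}AL^{1/2}\|\Tr A\big).
\]
By \eqref{parts}, $\|X^{\rm c}\|\le C\eta+\|X^{\rm c}-\vartheta f(W)\|_2\lesssim\delta^{1/2}\sigma$. We use the first term of the minimum for $X^{\rm c}$ and the second for $X^{\rm t}$. Lemma \ref{haar}(i) then gives
\[
\Var F(\gamma,U)\lesssim\frac1N\Big(\delta^{1/2}\sigma\eta+\frac1{N\delta}\Big)\lesssim\delta^{1/2}\eta^4.
\]
Together with \eqref{move}, this proves the proposition.\qed

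\subsection{Proof of Lemma \ref{clt}}
Let $g(x):=\frac12(1+x)_+^2$ for $x\le1$, and continue it smoothly to a compactly supported function. Then $\frac12\Tr f(W)^2=\eta^2\Tr g((W-2)/\eta)$ w.o.p. The function $g$ fails to be $C^2$ only at $-1$.

Let $\chi$ be a smooth cutoff supported in $[-1,1]$ and equal to $1$ near $0$, and let $r(x):=\frac12x_+^2\chi(x)$. For $\epsilon\in(0,1/2)$, write
\[
g=g_\epsilon+r_\epsilon\,,\qquad r_\epsilon(x):=\epsilon^2r((1+x)/\epsilon).
\]
Then $g_\epsilon$ is smooth, so Theorem \ref{known}(iii) applies to it. The extension $\tilde r(x+\mathrm iy):=(r(x)+\mathrm iyr'(x))\chi(y)$ satisfies $\int|\partial_{\bar z}\tilde r|\,|y|^{-1}\mathrm dx\,\mathrm dy<\infty$. The Helffer-Sj\"ostrand formula and Theorem \ref{known}(ii) thus give $\Var\Tr r_\epsilon((W-2)/\eta)\le C\epsilon^4$. Also $r_\epsilon(-x^2)\to0$ in $H^1(\mathbb R)$ as $\epsilon\to0$. Hence the conclusion of Theorem \ref{known}(iii) holds for $g$ itself.

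It remains to evaluate the variance. We have $g(-x^2)=\frac12(1-x^2)_+^2$, whose Fourier transform is $\hat h(\xi)=\sqrt\pi\,(2/\xi)^{5/2}J_{5/2}(\xi)$ for $\xi>0$. The Weber-Schafheitlin integral gives $\int_0^\infty\xi^{-4}J_{5/2}(\xi)^2\mathrm d\xi=1/(36\pi)$. Therefore
\[
\frac1{4\pi^2}\int|\xi||\hat h(\xi)|^2\mathrm d\xi=\frac1{4\pi^2}\cdot\frac{64\pi}{36\pi}=\frac4{9\pi^2}\,,
\]
as claimed.\qed

\subsection{Proof of Proposition \ref{compare}}
Put $\mathcal F:=NF_T$. For a pair $e=\{x,y\}$ with $x\ne y$, let $\partial_e$ be the derivative in the direction $\Delta^e:=e_xe_y^*+e_ye_x^*$.

\begin{lemma}\label{smooth}
For $T>0$, $r\ge1$ and every symmetric $H$, we have $|\partial_{e_1}\cdots\partial_{e_r}\mathcal F(H)|\le C_rT^{1-r}$.
\end{lemma}
\begin{proof}
The strictly convex function $\Tr D'-T\log\det(D'-H)$ of the diagonal matrix $D'>H$ attains its minimum. At the minimizer, $\mathsf G:=(D'-H)^{-1}$ satisfies $\mathsf G_{ii}=1/T$. Then $T\mathsf G/N$ lies in $\mathbf X$ and has zero gap in \eqref{dual}. So the minimum equals $\mathcal F(H)$, up to an additive constant.

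Let $\Pi$ be the orthogonal projection onto $\{\mathsf G^{1/2}a\mathsf G^{1/2}:a\text{ diagonal}\}$. For symmetric $\Delta$, put $A:=\mathsf G^{1/2}\Delta\mathsf G^{1/2}$. Since $\Tr a=T\Tr\mathsf Ga$ for diagonal $a$,
\[
\mathcal F(H+\Delta)=\mathcal F(H)+T\Tr A+T\min\big\{\Tr\omega(1-A'):\ A'<1,\ (1-\Pi)A'=(1-\Pi)A\big\}.
\]
The critical point equation of this convex problem is
\[
A'=(1-\Pi)A-\Pi\big[A'^2(1-A')^{-1}\big].
\]
For complex symmetric $A$ with $\|A\|_2\le1/10$, the right side is a contraction of the ball $\|A'\|_2\le1/5$. Hence the minimum extends to a holomorphic function on $\{\|A\|_2<1/10\}$, bounded by an absolute constant. As $\|\mathsf G^{1/2}\Delta^e\mathsf G^{1/2}\|_2\le2/T$ and $T|\Tr\mathsf G\Delta^e|\le2$, Cauchy's estimates give the claim.
\end{proof}

The diagonal of $H$ only adds $\ul H$ to $F_T$, and $\ul H$ is centred with variance $O(N^{-2})$. The same holds for $H'$, so we may set both diagonals to zero. Let $\Phi$ be either $N^{4/5}F_T$ or $e^{\mathrm iuF_T}$. By Lemma \ref{smooth}, its derivatives of orders $1$ to $9$ are $O(\ell)$, where $\ell:=N^{-1/5+8\tau}$. Moreover, $\Phi$ is invariant under conjugation by sign matrices.

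Let $\widehat H$ be a symmetric matrix with independent entries, whose entry at $e=\{x,y\}$ is zero and whose other off-diagonal entries each have the law of $H_{12}$ or of $H'_{12}$. Both laws have third absolute moment $O(1/(Nq))$ and fourth moment $O(1/(Nq^2))$. We claim that
\begin{equation}\label{odd}
\E\,\partial_e^3\Phi(\widehat H)=O(\ell q^{-2}).
\end{equation}
To see this, replace the entries $\{x,j\}$, $j\ne x,y$, one at a time by centred Gaussians of variance $1/N$. At the end the expectation vanishes, because $\partial_e^3\Phi$ is odd under a sign change of row and column $x$. By Taylor expansion, each replacement costs
\[
O\Big(\frac1{Nq}\Big)\big|\E\,\partial_{xj}^3\partial_e^3\Phi\big|+O\Big(\frac\ell{Nq^2}\Big),
\]
where the expectation is taken with the entry $\{x,j\}$ set to zero. The function $\partial_{xj}^3\partial_e^3\Phi$ is still odd under a sign change at $y$. Replacing the random entries of row $y$ by Gaussians, at a cost $O(\ell/(Nq))$ each, shows that its expectation is $O(\ell/q)$. Summing over $j$ proves \eqref{odd}.

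Now replace the entries of $H$ by those of $H'$ one at a time, expanding to fifth order around zero. The first two moments agree, and the odd moments of $H'_{12}$ vanish. By \eqref{param}, the fourth moments differ by $O(N^{-2})$, and $\E(H'_{12})^6\le C(N^{-3}+\theta^2/(Nq^2))$. Using \eqref{odd} for the third order term, we get
\[
|\E\Phi(H)-\E\Phi(H')|\le CN^2\ell\Big(\frac1{Nq^3}+\frac1{N^2}+\frac{\theta^2}{Nq^2}\Big)\le CN^{-10\tau}.
\]
This proves the proposition.\qed

\subsection{Conclusion of the proof}\label{end}
In case (a) we have $\E H_{12}^4=o(\eta^4)$. The theorem then follows from Propositions \ref{structure} and \ref{linear} with $B=0$, and from Lemma \ref{clt}.

In case (b) we have $\mathcal V\ge cN^{-8/5}$, so by Proposition \ref{compare} it suffices to treat $H'$. Note that
\[
F_T(H')=\sqrt{1-t}\,F_{T'}(W+B'),\qquad T':=T/\sqrt{1-t},\qquad B':=\mathsf B/\sqrt{1-t}.
\]
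By binomial tail bounds, w.o.p.\ every row of $\mathsf B$ has at most $\log N$ nonzero entries and $B'$ is admissible. We apply Propositions \ref{structure} and \ref{linear} at the temperature $T'\le(1+T_0)/2$, which changes $\eta$ and $\vartheta$ by factors $1+O(t)$. The rescaling changes $2-\frac32T+T\log T$ by $-\vartheta t+O(t^2)$, while $\E|\mathsf B|^2=t(1-1/N)$. So \eqref{value} gives $\E F_T(H')=F_*+O(\delta\eta)$.

Let $m(\mathsf B):=\E_WF_T(H')$, where $\E_W$ is the expectation over $W$. Proposition \ref{linear} gives
\begin{equation}\label{first}
F_T(H')=m(\mathsf B)+\vartheta\mathcal L+o(\eta^2)\quad\text{in probability,}
\end{equation}
with $\mathcal L$ taken at the temperature $T'$. We claim that
\begin{equation}\label{second}
\Var\big(m(\mathsf B)-\vartheta|\mathsf B|^2\big)=o(\rho\theta^4).
\end{equation}

Fix $e=\{x,y\}$, and let $\mathsf B^e$ be $\mathsf B$ with the entry $e$ set to zero. Let $\zeta_e^\pm$ be the change of $N(m-\vartheta|\cdot|^2)$ from $\mathsf B^e$ to $\mathsf B^e\pm\theta\Delta^e$. The second term contributes exactly $-2\vartheta\theta^2$ to $\zeta_e^\pm$. Call a vertex isolated if its row in $\mathsf B^e$ vanishes. If $x$ or $y$ is isolated, sign symmetry gives $\E_W\partial_e\mathcal F=\E_W\partial_e^3\mathcal F=0$ at $\sqrt{1-t}\,W+\mathsf B^e$. There are three cases.

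Suppose first that $x$ and $y$ are both isolated and that $\mathsf B^e/\sqrt{1-t}$ is admissible. By permutation symmetry, $\E_W\partial_{e'}^2\mathcal F$ takes a common value $b$ on all pairs $e'$ of isolated vertices. These are all but a fraction $O(N^{-1/10})$ of the pairs. Gaussian integration by parts and Lemma \ref{smooth} give
\[
\E_W\langle\sqrt{1-t}\,W,X\rangle=\frac{1-t}{N^2}\sum_{e'}\E_W\partial_{e'}^2\mathcal F=\frac b2+o(1).
\]
By Proposition \ref{structure} the left side is $2\vartheta+o(1)$, so $b=4\vartheta+o(1)$. Thus
\[
\zeta_e^\pm=\tfrac12b\theta^2-2\vartheta\theta^2+O(T^{-3}\theta^4)=o(\theta^2).
\]
If exactly one of $x,y$ is isolated, which has probability at most $2N\rho$, then $\zeta_e^\pm=O(\theta^2/T)$. The remaining event has probability at most $(N\rho)^2+N^{-1}$, and on it $\zeta_e^\pm=O(\theta)$. Since $N\rho\ll T^2$ and $(N\rho)^2+N^{-1}\ll\theta^2$, we conclude that $\E(\zeta_e^\pm)^2=o(\theta^4)$. The Efron-Stein inequality bounds the variance in \eqref{second} by $\rho N^{-2}\sum_{e,\pm}\E(\zeta_e^\pm)^2$, which proves the claim.

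Finally, $|\mathsf B|^2$ is $2\theta^2/N$ times a binomial variable with parameters $\binom N2$ and $\rho$, and $N^2\rho\ge\theta^{-4}\to\infty$. It is therefore asymptotically Gaussian, with variance $(2+o(1))\rho\theta^4=(2+o(1))\E H_{12}^4$, and it is independent of $\mathcal L$. Theorem \ref{thm} now follows from \eqref{first}, \eqref{second} and Lemma \ref{clt}.\qed

\end{document}
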